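# The Penalized Best-Response Algorithm for Single-Path Routing Problems with Bounded Traffic Asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

For single-path routing with polynomial latencies of degree $d\ge1$ and non-negative coefficients, the penalized best-response algorithm has approximation ratio $(2^{1/(d+1)}-1)^{-(d+1)}$. Brun, Prabhu and Vallet conjectured that its worst case requires very asymmetric links and demands. We determine how far the ratio improves when asymmetry is restricted. If the demands take at most $n$ values, we obtain the ratio within a factor $O(d^2)$; for large $d$ it is $\big((1+o(1))\,d/\ln(1+d^{1/n})\big)^{d+1}$, uniformly in $n$. We give a similar asymptotic formula for every bound on the ratio of the largest to the smallest demand. For fixed $d$, we characterize the sets of demand values for which the general bound is tight, and find the exact rate at which it is approached. Link asymmetry is not needed when path lengths are unrestricted: all our lower bounds hold with identical links and two candidate paths per flow, even if any fixed number of flows can be rerouted together.

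**Keywords:** best response; single-path routing; local search; approximation ratio; lower bound; weighted congestion game

## 1 Introduction

In a single-path routing problem, each traffic demand is assigned to one of its candidate paths, and the aim is to minimize the total delay in the network. The penalized best-response algorithm of Brun, Prabhu and Vallet [4] lets the flows choose their paths in turn, each one paying for its own delay and for the delay it imposes on the others. It stops at a routing that cannot be improved by moving a single flow. For polynomial latencies of degree $d$, its approximation ratio is exactly $(2^{1/(d+1)}-1)^{-(d+1)}$, or roughly $(d/\ln 2)^{d+1}$. This is much larger than the price of anarchy $\Phi_d^{d+1}$ of the game without penalties, where $\Phi_d\sim d/\ln d$ [1]. Better guarantees can be obtained by rounding a convex program [8], but local search remains attractive for its speed and simplicity.

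In the worst-case instance of [4], both the link coefficients and the demands vary geometrically. The authors conjecture that strong asymmetry of both kinds is behind the worst case, and they ask under which conditions the ratio falls below a given value. We address this question for two measures of traffic asymmetry: the number $n$ of distinct demand values, and the *spread* $\Lambda$, which is the ratio of the largest demand to the smallest.

To our knowledge, only the two extreme cases have been determined. Arbitrary demands are treated in [4]. The same penalty is studied as the marginal contribution rule in [7], local search for this problem is also analyzed in [3], and the same constant arises for greedy online load balancing [6]. For equal demands, Paccagnan et al. [10] compute the ratio by linear programming, obtaining $3$, $13$ and $57.36$ for $d=1,2,3$.

We give upper and lower bounds over the whole range between these cases. For large $d$, the $(d+1)$-th root of the ratio is asymptotic to $d/\ln(1+d^{1/n})$. It is thus twice as large with two demand values as with one, and it reaches order $d$ with about $\ln d$ values. As a function of the spread, it increases along a staircase and reaches order $d$ when $\ln\Lambda$ has order $\ln^2 d$. For fixed $d$, the general bound is tight precisely when the admissible demands contain arbitrarily long, nearly geometric progressions with one particular ratio. The gap to that bound has order $1/n^2$, or $1/\ln^2\Lambda$, and we compute the constants. This confirms the conjecture for demands. It does not hold for individual links, since all our instances have identical links.

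We build on the primal-dual method for bounding the inefficiency of equilibria [2, 9]. The main new step is to use one multiplier per demand value and to reduce the existence of these multipliers to a condition on cycles of demand values. For fixed $d$, we also use the slow passage of an iterated map near a tangency, known from the study of intermittency [11]. A similar inverse-square-logarithm correction occurs for fronts with a cutoff [5].

Section 2 states the problem. Section 3 presents our tools for upper and lower bounds, and Section 4 derives the main results. We conclude in Section 5. The proofs for fixed degree are given in Appendix A.

## 2 Problem Statement

An instance consists of a directed graph $G=(V,E)$ and a finite set of flows. Flow $i$ has a demand $\lambda_i>0$ and a set $\Pi_i$ of candidate paths between its origin and its destination. As in [4], this set need not contain all such paths. A routing $\boldsymbol\pi$ selects a path $\pi_i\in\Pi_i$ for each flow. If $y_e$ is the resulting traffic on link $e$, its cost is

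$$F(\boldsymbol\pi)=\sum_{e\in E}y_e\,\ell_e(y_e).$$

Throughout, $d\ge1$ is an integer, $p=d+1$, and $x\ell_e(x)=\sum_{q=1}^{p}c_{e,q}x^q$ with $c_{e,q}\ge0$.

By Lemma 1 of [4], a unilateral move changes the penalized cost of a flow by exactly the change in $F$. The equilibria are therefore the routings satisfying

$$F(\boldsymbol\pi)\le F(\pi_i',\boldsymbol\pi_{-i})\qquad\text{for all } i \text{ and all } \pi_i'\in\Pi_i. \tag{1}$$

Since the initial routing is arbitrary, every equilibrium is a possible output of the algorithm.

For a non-empty set $\mathcal D\subseteq(0,\infty)$, let $\rho_d(\mathcal D)$ be the supremum of the ratio between equilibrium cost and optimal cost over instances with demands in $\mathcal D$. Define $\rho_d^{\rm val}(n)$ likewise for instances with at most $n$ distinct demand values, and $\rho_d^{\rm spr}(\Lambda)$ for instances with spread at most $\Lambda$. By Theorem 3 and Proposition 4 of [4], the unrestricted ratio is

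$$\bar\rho_d=\phi^{-p},\qquad \phi=2^{1/p}-1.$$

The following example shows how flows of different sizes can block each other.

**Example 1.** *Let $d=3$. Link $e_0$ has latency $x^3$, links $e_1,\dots,e_9$ have latency $16x^3$, and connecting links have zero latency. A heavy flow of demand $3$ uses either all of $e_1,\dots,e_9$, or $e_0$. There are nine light flows of demand $1$, the $i$-th of which uses either $e_0$ or $e_i$.*

*Suppose that every flow takes its first option. By moving, a light flow would save $9^4-8^4=2465$ and add $16(4^4-3^4)=2800$. The heavy flow would save $9\cdot16\cdot3^4=11664$ and add $12^4-9^4=14175$. This routing is thus an equilibrium. If all flows move, the traffic on each of the ten links is divided by $3$, and the cost by $81$. With equal demands, the ratio cannot exceed about $57.36$ [10].*

## 3 Bounding the cost of an equilibrium

For $1\le q\le p$, define

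$$g_q(s)=(1+s)^q-1\quad(s\ge0),\qquad \psi_q(s)=\frac{1-(1-s)^q}{s}=\sum_{l=0}^{q-1}(1-s)^l\quad(0<s\le1).$$

We set $\psi_q(s)=1$ for $s>1$, and write $g=g_p$ and $\psi=\psi_p$. On a link of cost $y^q$ with $y=1$, adding a flow of size $s$ costs $g_q(s)$ and removing one saves $s\psi_q(s)$. We shall use three elementary facts.

- **(a)** The function $g_q$ is convex and superadditive, $g_q(s)/s^q$ is non-increasing, and $g_q\le(q/p)g$.
- **(b)** The function $\psi_q$ is non-increasing, $1\le\psi_q\le q$, and $\psi_q\ge(q/p)\psi$. For $s\le1$, we have $p/(1+ps)\le\psi(s)\le1/s$.
- **(c)** The function $\chi(z)=\ln\psi(e^{-z})$ vanishes for $z\le 0$, and is non-decreasing and concave on $[0,\infty)$.

For (c), put $x=1-e^{-z}$ and note that $\chi'(z)=1-px^{p-1}/(1+x+\dots+x^{p-1})$ decreases from $1$ to $0$.

### 3.1 Upper bounds

Let $\boldsymbol\pi$ be an equilibrium and $\boldsymbol\pi^*$ an optimal routing. Consider a link with traffic $y>0$ under $\boldsymbol\pi$ and $y^*=\tau y$ under $\boldsymbol\pi^*$. Let $S$ be the set of flows that use it only in $\boldsymbol\pi$, and $T$ the set of those that use it only in $\boldsymbol\pi^*$. Let $\omega y$ be the traffic of the flows that use it in both. With $s_i=\lambda_i/y$,

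$$\sum_{j\in S}s_j=1-\omega,\qquad \sum_{i\in T}s_i=\tau-\omega.$$

Given a multiplier $\alpha(w)$ for each demand value $w$, we write $\alpha_i=\alpha(\lambda_i)$ and

$$\Delta_q=\sum_{j\in S}\alpha_js_j\psi_q(s_j)-\sum_{i\in T}\alpha_ig_q(s_i).$$

**Lemma 1.** *Assume that $0\le\alpha\le\rho$ and that, on every link with $y>0$,*

$$\Delta_q\ge1-\rho\tau^q,\qquad q=1,\dots,p. \tag{2}$$

*Then $F(\boldsymbol\pi)\le\rho F(\boldsymbol\pi^*)$.*

*Proof.* By (1), $\sum_i\alpha_i\,[F(\boldsymbol\pi)-F(\pi_i^*,\boldsymbol\pi_{-i})]\le0$. The coefficient of $c_{e,q}$ in this sum is $y^q\Delta_q$ if $y>0$, and $-\sum_{i\in T}\alpha_i\lambda_i^q$ if $y=0$. In both cases it is at least $y^q-\rho(y^*)^q$. □

A *cycle* is a sequence $w_1,\dots,w_h$ of demand values, with $h\geq 1$ and $w_{h+1}=w_1$. It is *simple* if $w_1,\dots,w_h$ are distinct.

**Lemma 2.** *Let $0<u<1$. If every simple cycle of demand values of an instance satisfies*

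$$\prod_{l=1}^h\psi\!\left(u\,\frac{w_{l+1}}{w_l}\right)\ge g(u)^h, \tag{3}$$

*then $F(\boldsymbol\pi)\le(p^2+1)\,u^{-p}F(\boldsymbol\pi^*)$.*

*Proof.* In the complete directed graph on the demand values, loops included, give the arc $(a,b)$ the length $\ln\psi(ub/a)-\ln g(u)$. There is no negative cycle, so shortest-path potentials yield positive multipliers with

$$\alpha(a)\,g(u)\le\alpha(b)\,\psi(ub/a)\qquad\text{for all }a,b. \tag{4}$$

Scale them so that the smallest is $p$. Then (4) gives $\alpha_{\max}\,g(u)\le p^2$. Put $\rho=(p^2+1)u^{-p}$. Since $g(u)\ge u^p$, we have $\alpha_{\max}\le\rho$, and it remains to check (2).

If $\tau>u$, then by (a),

$$1-\Delta_q\le1+\alpha_{\max}\,g_q(\tau)\le(\tau/u)^q\big(1+\alpha_{\max}\,g_q(u)\big)\le\rho\tau^q.$$

If $\tau\le u$, then $\omega<1$ and $S$ is non-empty. Let $\mu=\min_{j\in S}\alpha_j\psi_q(s_j)$, so that $\mu\ge p$. For $i\in T$ and $j\in S$, we have $s_i\le u$ and hence $s_j\le u\lambda_j/\lambda_i$. By (4), $\alpha_ig(u)\le\alpha_j\psi(s_j)$. Facts (a) and (b) then give $\alpha_ig_q(u)\le\mu$, and convexity gives $\alpha_ig_q(s_i)\le\mu s_i/u$. Therefore

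$$\Delta_q\ge\mu\Big(1-\omega-\frac{\tau-\omega}{u}\Big)\ge p\Big(1-\frac\tau u\Big)\ge1-\Big(\frac\tau u\Big)^q\ge1-\rho\tau^q.\qquad\square$$

### 3.2 Construction of instances

We build instances from links of a few types. A link of *type* $(a,b,k)$ carries $k$ flows of demand $b$ at equilibrium, and one flow of demand $a$ in a reference routing. For $k\ge1$ and $q=p$, inequality (2) becomes

$$\psi(1/k)\,\alpha(b)\ge1+g(u)\,\alpha(a)-\rho u^p,\qquad u=\frac{a}{kb}. \tag{5}$$

**Lemma 3.** *Let $\rho>0$, let $\mathcal D$ be finite, and consider finitely many types with $a,b\in\mathcal D$ and integer $k\ge1$. Assume that their inequalities (5) have no solution $\alpha\ge0$. Then, for every $m\ge1$, there is an instance with demands in $\mathcal D$, latency $x^d$ on every link and two candidate paths per flow, having routings $\boldsymbol\pi$ and $\boldsymbol\pi^*$ such that*

*(i) $F(\boldsymbol\pi)>\rho F(\boldsymbol\pi^*)$;*

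*(ii) starting from $\boldsymbol\pi$, rerouting any non-empty set of at most $m$ flows strictly increases $F$.*

*Proof.* For a type $\theta=(a,b,k)$, put

$$P_\theta=k\big[(kb)^p-((k-1)b)^p\big],\qquad Q_\theta=(kb+a)^p-(kb)^p.$$

After multiplication by $(kb)^p$, (5) reads $P_\theta\alpha(b)-Q_\theta\alpha(a)\ge(kb)^p-\rho a^p$. By Farkas' lemma, there are weights $x_\theta\ge0$ with

$$\sum_\theta x_\theta\big((kb)^p-\rho a^p\big)>0,\qquad \Gamma_w:=\sum_{\theta:\,a=w}x_\theta Q_\theta-\sum_{\theta:\,b=w}x_\theta P_\theta\ge0\quad(w\in\mathcal D). \tag{6}$$

Adjoin the types $(w,w,0)$, for which $P=0$ and $Q=w^p$, with small positive weights. All inequalities in (6) are then strict. We may therefore take the weights rational and, after scaling, integer.

Create $N$ flows of each demand value, with $N$ large. A *pattern* of type $(a,b,k)$ is a pair $(S,j)$, where $S$ is a set of $k$ flows of demand $b$ and $j\notin S$ is a flow of demand $a$. Let $M$ be a common multiple of the numbers of patterns of the various types. Create $Mx_\theta$ links of type $\theta$, divided equally among its patterns. The path $\pi_i$ contains the links with $i\in S$, and the path $\pi_i^*$ contains those with $j=i$. On these links, (i) follows from (6).

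A flow of demand $w$ belongs to $S$ on a fraction $k/N$ of the links of each type with $b=w$. It equals $j$ on a fraction $1/N$ of the links of each type with $a=w$. Moving it alone thus increases the cost by $M\Gamma_w/N$. When at most $m$ flows move, their effects add up, except on links whose pattern involves two or more of them. There are $O(M/N^2)$ such links, each contributing an error $O(1)$, with constants independent of $M$ and $N$. Hence (ii) holds for large $N$.

To obtain a network, give each link its own end nodes and each flow its own origin and destination. Join the links of each path by new links private to that path. Subdivide these so that the two paths of a flow have equally many private links. Their total cost is then independent of the routing. Finally, replace each pattern link by $L$ links in series. This preserves (ii), and (i) holds for large $L$. □

**Remark 1.** *Every lower bound below is obtained from Lemma 3. It therefore holds with identical links and two candidate paths per flow, and for local search that reroutes any fixed number of flows at once. Since (i) and (ii) are strict, the demand values can be replaced by nearby rationals and scaled to integers, without increasing their number or spread.*

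The next lemma is the counterpart of Lemma 2.

**Lemma 4.** *Let $w_1,\dots,w_h$ be a cycle, let $k_1,\dots,k_h$ be positive integers, and put $v_l=w_l/(k_lw_{l+1})$. If*

$$\prod_{l=1}^h g(v_l)\ge\prod_{l=1}^h\psi(1/k_l), \tag{7}$$

*then $\rho_d(\{w_1,\dots,w_h\})\ge(\max_lv_l)^{-p}$.*

*Proof.* Let $0<\rho<(\max_l v_l)^{-p}$ and take the types $(w_l,w_{l+1},k_l)$. A non-negative solution of (5) would satisfy $\psi(1/k_l)\alpha(w_{l+1})>g(v_l)\alpha(w_l)$ for all $l$. All its values would be positive, and the product of these inequalities would contradict (7). Lemma 3 applies. □

## 4 Approximation ratio under bounded traffic asymmetry

The function $x\mapsto\ln(1+e^x)$ is $1$-Lipschitz and at least $x$. Hence, uniformly in $x\ge0$,

$$\ln\big(1+e^{(1+o(1))x}\big)=(1+o(1))\ln(1+e^x). \tag{8}$$

### 4.1 Bounded number of demand values

Let $u_n$ be the root in $(0,1)$ of $g(u)^n=\psi(u^n)$, that is, of

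$$\big((1+u)^p-1\big)^n=\frac{1-(1-u^n)^p}{u^n}.$$

This root exists and is unique, because the left-hand side increases from $0$ to $(2^p-1)^n$ while the right-hand side decreases from $p$ to $1$.

**Theorem 1.** *For all $d\ge1$ and $n\ge1$,*

$$\big\lfloor u_n^{-n}\big\rfloor^{p/n}\le\rho_d^{\rm val}(n)\le(p^2+1)\,u_n^{-p}.$$

*In particular, $\rho_d^{\rm val}(n)$ is within a factor $O(d^2)$ of $u_n^{-p}$. As $d\to\infty$, uniformly in $n$,*

$$\rho_d^{\rm val}(n)=\left(\frac{(1+o(1))\,p}{\ln(1+p^{1/n})}\right)^{p}.$$

*Proof.* Write $u=u_n$ and $z=\ln(1/u)$. A simple cycle has length $h\le n$, and the numbers $z_l=z-\ln(w_{l+1}/w_l)$ add up to $hz$. Writing $x^+=\max(x,0)$, we obtain from (c)

$$\sum_l\chi(z_l)\ge\chi\Big(\sum_lz_l^+\Big)\ge\chi(hz)\ge\frac hn\,\chi(nz)=h\ln g(u).$$

This is (3), so Lemma 2 gives the upper bound.

For the lower bound, let $k=\lfloor u^{-n}\rfloor$ and $v=k^{-1/n}\ge u$. Take the cycle $1,v^{-1},\dots,v^{-(n-1)}$, with $k_1=\dots=k_{n-1}=1$ and $k_n=k$. Every $v_l$ equals $v$, and $g(v)^n\ge\psi(v^n)=\psi(1/k)$. Lemma 4 gives the bound $v^{-p}=k^{p/n}$.

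It remains to estimate these bounds. From $g(u)\le p$ we get $u\le(1+p)^{1/p}-1$, which is at most $\sqrt3-1$ and is $O(\ln p/p)$. Since $k\ge1/u-1$,

$$\frac{u^{-p}}{k^{p/n}}\le\Big(1+\frac1k\Big)^p\le(1-u)^{-p}=\frac{(1+u)^p}{(1-u^2)^p}=O(p).$$

Finally, (b) gives $p/(1+pu)\le\psi(u^n)\le p$, so that $\ln g(u)=(1+o(1))(\ln p)/n$. By (8), $p\ln(1+u)=(1+o(1))\ln(1+p^{1/n})$, and the last formula follows. □

The lower-bound instance generalizes Example 1. Each flow is blocked by single flows of the next larger size, except that the largest flows are blocked by groups of the smallest. Closing the cycle in this way loses a factor of at most $p$ in (7), and this loss is shared among the $n$ sizes. This is why the constant $2$ in $\bar\rho_d$ becomes $1+p^{1/n}$.

### 4.2 Bounded spread

For $\gamma\ge0$, define

$$\nu(\gamma)=\max_{j=0,1,2,\dots}\frac{j+1}{1+(j-\gamma)^+}=\max\left\{\lfloor\gamma\rfloor+1,\ \frac{\lfloor\gamma\rfloor+2}{\lfloor\gamma\rfloor+2-\gamma}\right\}. \tag{9}$$

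This function is continuous and non-decreasing, with $\max(1,\gamma)\le\nu(\gamma)\le\gamma+1$. For each integer $j\ge1$, it equals $j+1$ on the interval $[\,j,\ j+j/(j+1)\,]$. It plays the role of the number of demand values in Theorem 1.

**Theorem 2.** *Let $\gamma=\ln\Lambda/\ln p$. As $d\to\infty$, uniformly in $\Lambda\ge1$,*

$$\rho_d^{\rm spr}(\Lambda)=\left(\frac{(1+o(1))\,p}{\ln\big(1+p^{1/\nu(\gamma)}\big)}\right)^{p}.$$

*Proof.* Let $r\ge2$ be an integer and $\beta=\ln\Lambda/\ln r$. We first establish the implications

$$g(1/r)\le\psi(1/r)^{1/\nu(\beta)}\ \Longrightarrow\ \rho_d^{\rm spr}(\Lambda)\le(p^2+1)\,r^p, \tag{10}$$

$$g(1/r)\ge(2p)^{1/\nu(\beta)}\ \Longrightarrow\ \rho_d^{\rm spr}(\Lambda)\ge(r-1)^p. \tag{11}$$

For (10), take $u=1/r$ and a simple cycle of demand values. Write $w_{l+1}/w_l=r^{t_l}$, and call step $l$ an *ascent* if $t_l>0$. By (c), an ascent contributes at least $\psi(u)^{(1-t_l)^+}$ to the product in (3). Any other step contributes at least $\psi(u)$.

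Cut the cycle into blocks, each made of $j\ge0$ consecutive ascents followed by one other step. The values $t_l$ of the ascents in a block add up to at most $\beta$. The block therefore contributes at least

$$\psi(u)^{1+(j-\beta)^+}\ge\psi(u)^{(j+1)/\nu(\beta)}\ge g(u)^{j+1}.$$

Thus (3) holds, and Lemma 2 gives (10).

For (11), note that $g(1/r)\ge1$ implies $r\le1/\phi\le2p$. Let $j\le\beta+1$ attain the maximum defining $\nu(\beta)$, and put

$$k=\lceil r^j/\Lambda\rceil,\qquad w=r^j/k,\qquad k'=\lfloor rw\rfloor.$$

If $j\ge1$, then $k\le r$, and the cycle $1,r,\dots,r^{j-1},w$ lies in $[1,\Lambda]$. In Lemma 4, use the integer $k$ for the step from $r^{j-1}$ to $w$, the integer $k'$ for the closing step, and $1$ for the other steps. If $j=0$, then $k=w=1$ and we use only the closing step.

In both cases, the closing step has $1/r\le v_l\le1/(r-1)$, and the other steps have $v_l=1/r$. Since $k\le2r^{(j-\beta)^+}$, fact (b) gives

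$$\prod_l\psi(1/k_l)\le kp\le(2p)^{1+(j-\beta)^+}=(2p)^{(j+1)/\nu(\beta)}\le g(1/r)^{j+1}.$$

Lemma 4 now gives (11).

To conclude, let $x=\ln(1+p^{1/\nu(\gamma)})$, which lies in $[\ln2,\ln(1+p)]$. Fix $0<\varepsilon<1$ and take $r=\lceil(1\pm\varepsilon)p/x\rceil$. Uniformly in $\Lambda$, both $\ln r$ and $\ln\psi(1/r)$ are $(1+o(1))\ln p$. Hence $\beta=(1+o(1))\gamma$. Since $\nu\geq 1$ is continuous and $\nu(\gamma)\sim\gamma$ at infinity, we also have $\nu(\beta)=(1+o(1))\nu(\gamma)$ uniformly. By (8), both

$$\ln\big(1+\psi(1/r)^{1/\nu(\beta)}\big)\quad\text{and}\quad\ln\big(1+(2p)^{1/\nu(\beta)}\big)$$

are $(1+o(1))x$, whereas $\ln(1+g(1/r))=(1+o(1))\,x/(1\pm\varepsilon)$. For large $p$, (10) thus applies with the plus sign and (11) with the minus sign. As $\varepsilon$ is arbitrary, the theorem follows. □

Table 1 lists some special cases. Note that increasing the spread from $d$ to $d^{3/2}$ leaves the leading term unchanged.

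**Table 1:** Asymptotic value of the $(d+1)$-th root of the approximation ratio. The parameters $\gamma$ and $c>0$ are fixed.

| Restriction on the demands | Root of the ratio |
|---|---|
| $\Lambda=d^{o(1)}$ | $d/\ln d$ |
| $\Lambda=d^\gamma$, $0\le\gamma\le1$ | $\frac{2}{2-\gamma}\,d/\ln d$ |
| $\Lambda=d^\gamma$, $1\le\gamma\le3/2$ | $2d/\ln d$ |
| $n$ values, $n$ fixed | $nd/\ln d$ |
| $n\sim c\ln d$ values, or $\ln\Lambda\sim c\ln^2d$ | $d/\ln(1+e^{1/c})$ |
| none [4] | $d/\ln2$ |

Theorem 2 also identifies the spreads responsible for the gap between the penalized and the standard game.

**Corollary 3.** *Let $\Lambda$ depend on $d$, and put $R_d=\rho_d^{\rm spr}(\Lambda)^{1/p}$. As $d\to\infty$,*

*(i) $R_d\sim\Phi_d$ if and only if $\Lambda=d^{o(1)}$;*

*(ii) $R_d=O(\Phi_d)$ if and only if $\Lambda=d^{O(1)}$;*

*(iii) $R_d\sim\bar\rho_d^{\,1/p}$ if and only if $\ln\Lambda/\ln^2d\to\infty$.*

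*Proof.* We have $\Phi_d\sim p/\ln p$ and $\bar\rho_d^{\,1/p}\sim p/\ln2$. By Theorem 2, the three properties are equivalent to $\nu(\gamma)\to1$, $\nu(\gamma)=O(1)$ and $\nu(\gamma)/\ln p\to\infty$, respectively. Now apply (9). □

### 4.3 Tightness of the general bound for a fixed degree

We now fix $d$ and ask which demands bring the ratio close to $\bar\rho_d$. Call $b_1,\dots,b_h$ an *$\varepsilon$-progression* of length $h$ if $|b_l/b_{l+1}-\phi|\le\varepsilon$ for all $l<h$.

**Theorem 4.** *Fix $d\ge1$ and a non-empty set $\mathcal D\subseteq(0,\infty)$. Then $\rho_d(\mathcal D)=\bar\rho_d$ if and only if $\mathcal D$ contains arbitrarily long $\varepsilon$-progressions for every $\varepsilon>0$.*

*Proof.* See Appendix A. □

Unbounded spread is therefore necessary for the worst case, but it is not sufficient. For instance, since $\phi$ is irrational, restricting the demands to powers of two strictly lowers the ratio for every $d\ge1$. The next theorem gives the rate at which the general bound is approached.

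**Theorem 5.** *Fix $d\ge1$ and let*

$$C_d=\frac{\pi^2\,d\,(1+\phi)}{2(d+1)\,\phi^2}.$$

*As $n\to\infty$ and $\Lambda\to\infty$, respectively,*

$$\frac{\rho_d^{\rm val}(n)}{\bar\rho_d}=1-\frac{C_d+o(1)}{n^2},\qquad \frac{\rho_d^{\rm spr}(\Lambda)}{\bar\rho_d}=1-\frac{C_d\ln^2\phi+o(1)}{\ln^2\Lambda}.$$

*Proof.* See Appendix A. □

**Remark 2.** *The ratio computed in [4] for the instance with $n$ demand values is $n/((n-1)\phi^p+1)$. Its gap to $\bar\rho_d$ has order $1/n$. Theorem 5 improves this to order $1/n^2$ and shows that no construction does better.*

## 5 Conclusion

We have quantified how much the guarantee of the penalized best-response algorithm improves when traffic asymmetry is bounded. For large degree, the penalty costs only a factor $e^{o(d)}$ relative to the standard game when the spread is $d^{o(1)}$, whereas two suitably chosen demand values already cost a factor $(2+o(1))^d$. For fixed degree, the general bound can only be approached through long, nearly geometric progressions of demands. Neither identical links nor the joint rerouting of a fixed number of flows removes any of our lower bounds.

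Two questions remain. We have not obtained an exact formula for given small values of $d$ and $n$, where the upper bound of Theorem 1 can exceed $\bar\rho_d$. Also, our instances use long paths, so the effect of link symmetry under a small bound on the number of hops is not settled here.

## A Proof of Theorems 4 and 5

In this appendix $d$ is fixed, and constants may depend on it. For small $\delta>0$, put

$$\rho=(1-\delta)\bar\rho_d,\qquad\eta=\delta^{1/5},\qquad\alpha^*=\frac{1+\phi}{2\phi}.$$

For $0<z<\rho$, define

$$G_\delta(z)=\max_{u\ge0}\,\big[1+z\,g(u)-\rho u^p\big].$$

The unique maximizer $u(z)$ is given by $u/(1+u)=(z/\rho)^{1/d}$. It is less than $1$ exactly when $z<\rho/2^d$. For $\delta=0$ we have $u(\alpha^*)=\phi$, so that $1<\alpha^*<\bar\rho_d/2^d$.

Let $z_1=1/2$ and $z_{l+1}=G_\delta(z_l)$, stopping at the first index $J$ with $z_J\ge\rho/2^d$. Call $[\alpha^*-\eta,\alpha^*+\eta]$ the *window*, and let $H$ be the number of terms that lie in it. Lemma 5, at the end of this appendix, shows that the sequence is increasing and that

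$$J\sim H\sim\sqrt{C_d/\delta}\qquad(\delta\to0). \tag{12}$$

We begin with the upper bound used in both theorems.

**Proposition 6.** *Fix $0<\varepsilon<\phi$. For all sufficiently small $\delta$, every instance whose demand values contain no $\varepsilon$-progression of length greater than $H$ satisfies $F(\boldsymbol\pi)\le\rho F(\boldsymbol\pi^*)$.*

*Proof.* The *level* of a demand value is the length of the longest $\varepsilon$-progression of demand values ending at it. To a value of level $h$, assign as multiplier the $h$-th term of $(z_l)$ in the window. Then $0\le\alpha\le\rho$, and

$$|a/b-\phi|\le\varepsilon\ \Longrightarrow\ \alpha(b)\ge G_\delta(\alpha(a)). \tag{13}$$

We verify (2). Let $\kappa=\varepsilon/4$. Call a link and an exponent $q$ *critical* if $q=p$, $|\tau-\phi|\le\kappa$, some $j\in S$ has $s_j\ge1-\kappa$, and some $i\in T$ has $s_i\ge\tau-\kappa$.

*Critical case.* Here $\lambda_i/\lambda_j=s_i/s_j$ lies between $\phi-2\kappa$ and $(\phi+\kappa)/(1-\kappa)\le\phi+2\kappa$. Hence $\alpha_j\ge G_\delta(\alpha_i)$ by (13).

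Let $\sigma=\tau-\omega-s_i\in[0,\kappa]$ be the total size of the other flows of $T$. Expanding the polynomial $g$ gives

$$g(\tau)\ge g(s_i)+g(\sigma)+\omega+2s_i\sigma.$$

Since $s_i\ge\phi/2$ and $g(\sigma)\le2^p\sigma$, it follows for small $\eta$ that

$$\sum_{l\in T}\alpha_lg(s_l)\le\alpha_ig(s_i)+(\alpha_i+2\eta)g(\sigma)\le\alpha_ig(\tau)-(\alpha^*-\eta)\,\omega.$$

On the other hand, $\psi\ge1$ gives

$$\sum_{l\in S}\alpha_ls_l\psi(s_l)\ge\alpha_j\big(1-(1-s_j)^p\big)+(\alpha^*-\eta)(1-s_j-\omega).$$

As $1-s_j\le1/2$ and $\alpha_j\le2(\alpha^*-\eta)$, we have $\alpha_j(1-s_j)^p\le(\alpha^*-\eta)(1-s_j)$. Subtracting the two bounds yields

$$\Delta_p\ge\alpha_j-\alpha_ig(\tau)\ge G_\delta(\alpha_i)-\alpha_ig(\tau)\ge1-\rho\tau^p.$$

*Non-critical case.* Let $\Delta_q^*$ be the value of $\Delta_q$ when all multipliers equal $\alpha^*$. Since $2\alpha^*-1=1/\phi$,

$$\Delta_q^*-1+\bar\rho_d\tau^q=D_q(\tau)+\alpha^*(E_S+E_T), \tag{14}$$

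where

$$D_q(\tau)=\frac1\phi+\bar\rho_d\tau^q-\alpha^*(1+\tau)^q,$$

$$E_S=\sum_{j\in S}s_j\big(\psi_q(s_j)-1\big)\ge0,\qquad E_T=g_q(\tau)-\omega-\sum_{i\in T}g_q(s_i)\ge0.$$

We claim that (14) is at least $c(1+\tau)^q$, for some $c>0$ depending only on $d$ and $\varepsilon$. Apply convexity to the points $1$ and $\tau/\phi$, with weights $1/(1+\phi)$ and $\phi/(1+\phi)$. This gives

$$\alpha^*(1+\tau)^q\le\frac{(1+\phi)^q}{2}\left(\frac1\phi+\Big(\frac\tau\phi\Big)^q\right),$$

with strict inequality if $q\ge2$ and $\tau\ne\phi$. Thus $D_q(\tau)\ge0$, with equality only for $q=p$ and $\tau=\phi$. Moreover, $D_q(\tau)/(1+\tau)^q\to\bar\rho_d-\alpha^*>0$ as $\tau\to\infty$. By compactness, the claim holds when $q<p$ or $|\tau-\phi|>\kappa$.

Otherwise $q=p$ and $\tau$ is bounded away from $0$ and $1$. If $s_j<1-\kappa$ for all $j\in S$, then $E_S\ge\kappa(1-\omega)\ge\kappa(1-\tau)$. If $s_i<\tau-\kappa$ for all $i\in T$, then $E_T\ge\tau^2-\sum_{i\in T} s_i^2\ge\kappa\tau$. One of these two situations occurs, which proves the claim.

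Replacing $\alpha^*$ by the actual multipliers and $\bar\rho_d$ by $\rho$ changes the left-hand side of (14) by at most $(p\eta+\delta\bar\rho_d)(1+\tau)^q$. Hence (2) holds for small $\delta$, and Lemma 1 applies. □

Both lower bounds end with a link of type $(b,b,1)$, for which (5) reads

$$(2^p-2)\,\alpha(b)\le\rho-1. \tag{15}$$

Since $2^p-2\ge2^d$, this inequality fails whenever $\alpha(b)\ge\rho/2^d$.

*Proof of Theorem 4.* Suppose that the $\varepsilon$-progressions in $\mathcal D$ have bounded length for some $\varepsilon$, which we may take smaller than $\phi$. By (12) and Proposition 6, $\rho_d(\mathcal D)\le(1-\delta)\bar\rho_d$ for some $\delta>0$.

Conversely, fix a small $\delta>0$ and an integer $h$ with $(h-1)\delta>\rho$. Take an $\varepsilon$-progression $b_1,\dots,b_h$ in $\mathcal D$, and put $v_l=b_l/b_{l+1}$. For the types $(b_l,b_{l+1},1)$, a non-negative solution of (5) satisfies $\alpha(b_l)\ge x_l$, where

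$$x_1=0,\qquad x_{l+1}=1+g(v_l)x_l-\rho v_l^p.$$

If every $v_l$ equals $\phi$, then $x_h=(h-1)\delta>\rho$. By continuity, $x_h>\rho$ also holds when $\varepsilon$ is small enough. Adding the type $(b_h,b_h,1)$ then makes the system infeasible, by (15). Lemma 3 gives $\rho_d(\mathcal D)\ge(1-\delta)\bar\rho_d$, and $\delta$ is arbitrary. □

*Proof of Theorem 5.* For $\varepsilon<\phi$, an $\varepsilon$-progression is strictly increasing. Its length is therefore at most $n$, and at most $1+\ln\Lambda/\ln(1/(\phi+\varepsilon))$. Let $h$ denote either of these bounds and fix $0<\zeta<1$. With $\delta=(1-\zeta)C_d/h^2$, (12) gives $H\ge h$ for large $h$. Proposition 6 then bounds the ratio by $(1-\delta)\bar\rho_d$. Letting $\zeta$ and $\varepsilon$ tend to $0$ gives both upper bounds.

For the lower bounds, define the increasing demand values

$$w_0=1,\qquad w_1=2/\phi,\qquad w_{l+1}=w_l/u(z_l)\quad(1\le l<J).$$

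Take the types $(w_l,w_{l+1},1)$ for $0\le l<J$, together with $(w_J,w_J,1)$. The first forces $\alpha(w_1)\ge1-2^{-p}\ge z_1$. By induction, the following ones force $\alpha(w_l)\ge z_l$. Since $z_J\ge\rho/2^d$, this contradicts (15). Lemma 3 thus gives an instance with $J+1$ demand values and ratio greater than $(1-\delta)\bar\rho_d$.

The numbers $u(z_l)$, $l<J$, are less than $1$ and bounded away from $0$. By (12), all but $o(J)$ of them equal $\phi+O(\eta)$. The logarithm of the spread is therefore $(1+o(1))J\ln(1/\phi)$. Now take $\delta=(1+\zeta)C_d/h^2$, with $h=n$ or $h=\ln\Lambda/\ln(1/\phi)$. By (12), the instance meets the corresponding restriction when $h$ is large. Letting $\zeta\to0$ completes the proof. □

**Lemma 5.** *For small $\delta>0$, the sequence $(z_l)$ is increasing and $J$ is finite. Moreover, (12) holds.*

*Proof.* The function $G_\delta(z)$ is smooth in $(z,\delta)$. With $u=u(z)$,

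$$\partial_zG=g(u),\qquad\partial_\delta G=\bar\rho_d\,u^p,\qquad\partial_z^2G=\frac{p\,u\,(1+u)^p}{d\,z},$$

and all three derivatives are positive. At $(z,\delta)=(\alpha^*,0)$ we have $G=\alpha^*$, and they equal $1$, $1$ and $2A$, where

$$A=\frac{2p\,\phi^2}{d\,(1+\phi)}=\frac{\pi^2}{C_d}.$$

On the compact interval $[1/2,\bar\rho_d/2^d]$, it follows that

$$G_\delta(z)-z>G_0(z)-z\ge c\,(z-\alpha^*)^2$$

for some $c>0$. The sequence is therefore increasing, $J$ is finite, and only $O(\eta^{-2})=o(\delta^{-1/2})$ terms lie outside the window.

For $z$ in the window, Taylor's formula gives

$$G_\delta(z)-z=(1+O(\eta))\,f(z),\qquad f(z)=\delta+A(z-\alpha^*)^2.$$

Such a step has length $O(\eta^2)$. Along it $|f'|=O(\eta)$, so $f$ varies by a factor $1+O(\eta)$. Hence

$$\int_z^{G_\delta(z)}\frac{\mathrm dx}{f(x)}=1+O(\eta).$$

Because $G_\delta$ is increasing, the first term that reaches $\alpha^*-\eta$ is at most $G_\delta(\alpha^*-\eta)=\alpha^*-\eta+O(\eta^2)$. Likewise, the first term beyond the window is $\alpha^*+\eta+O(\eta^2)$. Summing over the $H$ steps that start in the window, and using $\eta/\sqrt\delta\to\infty$, we obtain

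$$H\sim\int_{-\infty}^{\infty}\frac{\mathrm dx}{\delta+Ax^2}=\frac{\pi}{\sqrt{A\delta}}=\sqrt{C_d/\delta}.$$

Since $J-H=o(\delta^{-1/2})$, the same estimate holds for $J$. □
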